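# Estimation by Nearest Neighbors Under Earth Mover's Loss

Claude

*Autonomous unpublished manuscript*

*Abstract*—For a metric loss, and under continuity and moment conditions, the large sample risk $R$ of the nearest neighbor rule is at most twice the Bayes risk $R^*$. We ask whether $k$ neighbors give a better guarantee when the parameter is a distribution of mass and the loss is the earth mover's distance.

In three or more dimensions they do not. For each fixed $k$, no rule that reads the parameters of $k$ neighbors has a worst-case factor below 2, even for smooth densities on a cube. The reason is that every finite-dimensional normed space embeds almost isometrically in the earth mover's norm over $\mathbb R^3$. This settles the universality problem for the earth mover's metric in every dimension $d\ge3$.

On a grid of side $\Delta$ in any fixed dimension, few neighbors suffice. If the estimate may be a signed measure, and the conditional law of the parameter is continuous in total variation, there is a $k$-neighbor rule with $R\le\bigl(1+C\sqrt{\log(k\log\Delta)/k}\bigr)R^*$. The continuous planar case is not decided here.

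## I. Introduction

Let $(x,\theta),(x_1,\theta_1),\dots,(x_n,\theta_n)$ be independent and identically distributed, and suppose that $\theta$ is to be estimated from the parameters of the $k$ observations nearest to $x$. Cover [1], extending his work with Hart [2], proved that one neighbor gives $R\le2R^*$ for metric losses. For squared error he also proved that averaging $k$ neighbors gives $R=(1+1/k)R^*$. He gave no corresponding improvement for metric losses. Gneiting [3] later studied the class of losses for which the one-neighbor bound holds.

We take up the question of $k$ neighbors for the earth mover's distance, a standard metric for histograms, images and volumes. On the line this distance is the $L_1$ distance between distribution functions, hence an integral of two-class losses. Devroye's bound for majority votes [4] then gives the factor $1+O(k^{-1/2})$ for the pointwise median. One might expect something similar in every fixed dimension.

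The answer depends on which metrics occur inside the earth mover's metric. A metric space is called *universal* if it contains all finite metric spaces with bounded distortion. Bourgain [5] proved that the earth mover's metric over $\ell_1$ is universal, and asked about the plane. Andoni, Naor and Neiman [6, Sec. 1.5] posed the question for every finite dimension. They proved that, for $p>1$, the $p$-Wasserstein metric over $\mathbb R^3$ contains the $1/p$ power of every finite metric almost isometrically. Their construction degenerates at $p=1$. The published results known to us for $p=1$ bound the distortion of embeddings into $L_1$ [7]–[9], and do not decide universality.

We prove that the earth mover's metric over $\mathbb R^3$ is universal, with distortion arbitrarily close to 1. Section III states this and deduces that Cover's factor of two cannot be improved by any fixed number of neighbors. Section IV contains the construction. Section V shows that on a grid of side $\Delta$, with signed estimates, a number of neighbors of order $\log\log\Delta$ brings the factor close to 1. A direct application of mirror descent would require order $\log\Delta$.

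## II. Preliminaries

For a signed measure $\sigma$ on a metric space, with total mass zero and finite first moment, put

$$\|\sigma\|=\sup\Bigl\{\int f\,d\sigma:\ f\text{ is 1-Lipschitz}\Bigr\}.\tag{1}$$

The earth mover's loss is $L(\theta,\theta')=\|\theta-\theta'\|$. For probability measures it is the least cost of transporting one to the other. Subsets of $\mathbb R^d$ carry the Euclidean metric, and densities are identified with measures.

Let $\mathcal D$ be the space of smooth functions with integral zero and compact support in $(0,1)^3$, normed by (1). For a finite metric space $(Y,\rho)$, let $\mathcal F(Y)$ be the space of signed measures on $Y$ with total mass zero. Its unit ball is the convex hull of the *molecules* $(\delta_b-\delta_a)/\rho(a,b)$.

The observations lie in a separable metric space, and distance ties are broken by index. A *$k$-neighbor rule* is a function of the parameters of the $k$ nearest observations. Its risk is $R_n$, and $R=\lim R_n$. Let $\pi_x$ be the conditional law of $\theta$ given $x$. For a law $\pi$, let $r^*(\pi)$ be the least expected loss of a constant estimate, so that $R^*=E\,r^*(\pi_x)$. Let $r(\pi)$ be the risk of the rule when $\theta$ and the $k$ inputs are independent with law $\pi$.

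*Lemma 1:* Suppose that $x\mapsto\pi_x$ is continuous in total variation at almost every $x$, and that the loss incurred by the rule is bounded. Then $R=E\,r(\pi_x)$.

*Proof:* The $k$ nearest neighbors converge to $x$ with probability 1 [1], [2]. Given the observations, the joint law of their parameters therefore converges to $\pi_x^{\otimes k}$ in total variatio. Apply dominated convergence. ∎

## III. Earth Mover's Loss in Three Dimensions

*Theorem 1:* For every finite-dimensional real normed space $V$ and every $\varepsilon>0$, there is a linear map $\sigma:V\to\mathcal D$ such that

$$\|v\|\le\|\sigma(v)\|\le(1+\varepsilon)\|v\|,\qquad v\in V.\tag{2}$$

The substance of the theorem is the following statement, proved in Section IV.

*Theorem 2:* For every finite metric space $Y$ there is a linear map $\sigma:\mathcal F(Y)\to\mathcal D$ with $\|v\|\le\|\sigma(v)\|\le1000\|v\|$.

*Proof of Theorem 1:* We combine Theorem 2 with two known devices, averaging over translations (compare [5], [10]) and James's blocking argument [11].

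Fix $N$, and let $Y=\{0,\dots,m+1\}^N$ with the maximum metric. For $s\in\{-1,0,1\}^N$, let $\mu_s$ be uniform on $s+\{1,\dots,m\}^N$. Put $v_j=\mu_{e_j}-\mu_0$. Testing with the $j$th coordinate shows that $\|v_j\|\ge1$.

Given signs $s_j$, change one coordinate at a time to write $\mu_s-\mu_0$ as a sum of $N$ terms. The $j$th term is a translate of $s_jv_j$ by a vector in $\{-1,0,1\}^N$. Since $v_j$ is an average of molecules over a cube of side $m$, this translation changes it by at most $2N/m$ in norm. For $m=2N^2$ we get $\|\sum s_jv_j\|\le2$.

By Theorem 2, $\mathcal D$ thus contains arbitrarily long sequences of vectors of norm at least 1 whose signed sums all have norm at most $K=2000$. Divide such a sequence of length $N^2$ into $N$ equal blocks. Either one block has all its signed sums bounded by $\sqrt K$, or every block has a signed sum of norm greater than $\sqrt K$. In the second case take these $N$ sums and divide them by $\sqrt K$. In both cases we have a sequence of length $N$ with constant $\sqrt K$.

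By repetition we obtain, for any $N$ and $\eta>0$, a sequence $f_1,\dots,f_N$ with constant $1+\eta$. If $\max|a_j|=|a_i|=1$, then $\|\sum a_jf_j\|\le1+\eta$ by convexity, and

$$\Bigl\|\sum_ja_jf_j\Bigr\|\ge2\|f_i\|-\Bigl\|a_if_i-\sum_{j\ne i}a_jf_j\Bigr\|\ge1-\eta.$$

So $\ell_\infty^N$ embeds almost isometrically in $\mathcal D$. Finally, $V$ embeds in some $\ell_\infty^N$ with distortion as close to 1 as we wish. ∎

For a sufficiently small $c>0$, the functions

$$\theta(v)=1+c\,\sigma(v),\qquad\|v\|\le1,\tag{3}$$

are smooth probability densities on $[0,1]^3$ with values in $[1/2,3/2]$. Call such densities *regular*.

*Corollary 1 of Theorem 1:* Every finite metric space embeds, up to a change of scale and with distortion at most $1+\varepsilon$, in the regular densities under the earth mover's distance. In particular, the earth mover's metric over $\mathbb R^d$ is universal for every $d\ge3$.

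*Proof:* Apply (3) with $V=\mathcal F(Y)$, and regard $\mathbb R^3$ as a subspace of $\mathbb R^d$. ∎

*Corollary 2 of Theorem 1:* For every $k$, every $k$-neighbor rule and every $\varepsilon>0$, there is a distribution of $(x,\theta)$, with $\theta$ ranging over finitely many regular densities, such that $R^*>0$ and

$$R_n\ge(2-\varepsilon)R^*\qquad\text{for all }n\ge k.\tag{4}$$

The rule may be randomized and may return signed measures of total mass one.

*Proof:* Use (3) with $V=\ell_\infty^N$ and distortion $1+\eta$. For $s\in\{-1,1\}^N$, let $\theta=\theta(s_Ie_I)$, where $I$ is uniform on $\{1,\dots,N\}$ and independent of $x$. The parameters of the neighbors are then independent copies of $\theta$, whatever $n$ is. Since $\|s_Ie_I-s/2\|_\infty=1/2$, the estimate $\theta(s/2)$ shows that $R^*\le c(1+\eta)/2$.

Now choose $s$ uniformly at random. With probability at least $1-k/N$, the index $I$ differs from the indices of all $k$ neighbors. On this event $s_I$ is a fair sign, independent of $I$ and of the data. By the triangle inequality, the conditional risk of any estimate is then at least $\frac12L(\theta(e_I),\theta(-e_I))\ge c$. Hence some $s$ has $R_n/R^*\ge2(1-k/N)/(1+\eta)$. Take $N$ large and $\eta$ small. ∎

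*Remarks:* For these distributions a single neighbor has $R_n\le2R^*$. Its worst-case factor is therefore the best possible among all rules with a fixed number of neighbors. The distribution in Corollary 2 depends on $k$, so there is no conflict with consistency for a fixed distribution as $k\to\infty$.

## IV. The Embedding

We first describe the plan. As in [6], each point of $Y$ is represented by a system of wires in $\mathbb R^3$, with gaps between the systems equal to the prescribed distances. For the earth mover's distance, transport along the wires is very expensive.

We reduce this expense by nesting $T$ copies of the configuration inside the wires of one direction. Currents in that direction then add like independent centered variables, and cost order $\sqrt T$. The useful costs at the gaps add up to order $T$. Stretching the copies by different amounts leaves the other directions available for the same treatment, and three rounds suffice.

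To make the bookkeeping exact, we represent widely separated scales by independent variables. We return to $\mathbb R^3$ at the end by lacunary substitution, a classical method used for example in [12].

*Fields on several scales:* A *frame* is a product $\Omega=(\mathbb T^3)^m$ with Haar probability, together with positive diagonal $3\times3$ matrices $A_1,\dots,A_m$. For a nonzero frequency $\nu=(\nu_1,\dots,\nu_m)\in(\mathbb Z^3)^m$, put $a(\nu)=A_l\nu_l$, where $l$ is the last index with $\nu_l\ne0$.

A *field* is a bounded measurable function $F:\Omega\to\mathbb R^3$. A field of mean zero is called

- a *gradient* if $\widehat F(\nu)$ is a multiple of $a(\nu)$ for every $\nu\ne0$;
- a *circulation* if $\widehat F(\nu)\cdot a(\nu)=0$ for every $\nu\ne0$.

Write $F\equiv F'$ when $F-F'$ is a circulation. The product $\Omega\times\Omega'$ of two frames is formed by concatenation. The *$i$-coordinates* of a frame are the $i$th coordinates of all its factors $\mathbb T^3$. The following facts are immediate from the Fourier expansions.

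(a) A gradient or circulation on $\Omega$ remains one on $\Omega\times\Omega'$. So does a gradient or circulation on $\Omega'$ multiplied by a bounded function on $\Omega$.

(b) Let $f$ be bounded on $\Omega$. Let $g$ be bounded on $\Omega'$, have mean one, and not depend on the $i$-coordinates. Then $fe_i\equiv fge_i$ on $\Omega\times\Omega'$.

(c) On a factor $\mathbb T^3$, let $r^i$ be $1$ when the $i$th coordinate lies in $[0,1/2)$, and $-1$ otherwise. Then $r^ie_i$ is a gradient.

(d) Replace every $A_l$ by $SA_l$, where $S$ is positive diagonal. A gradient $F$ then gives a gradient $SF$, and a circulation $F$ gives a circulation $S^{-1}F$.

Fix $Y$. Since the unit ball of $\mathcal F(Y)$ is a polytope, there is a linear isometry $\iota:\mathcal F(Y)\to\ell_\infty^q$ for some $q$.

*Definition 1:* A *model* consists of a frame, a linear map $G$ from $\mathcal F(Y)$ to fields, two fields $P^v,Z^v$ for each molecule $v$, and gradients $Q^1,\dots,Q^q$, such that

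$$G(v)\equiv P^v+Z^v,\qquad E\bigl[Q^\phi\cdot G(v)\bigr]=\iota(v)_\phi.\tag{5}$$

Its *cost* is $\max_vE|P^v|$. Its *slope* is $\max_{\phi,i}\|Q_i^\phi\|_\infty$.

The fields $Z^v$ are the wire currents, which we shall remove. Collect the $i$th components into vectors $Z_i=(Z_i^v)_v$ and $Q_i=(Q_i^\phi)_\phi$, with Euclidean length $|\cdot|$, and define $P_i$ likewise. Let $E_i$ denote averaging over all the $i$-coordinates, and put

$$[F]_i=(E_i|F|^2)^{1/2},\qquad\Lambda_i=E\bigl([Z_i]_i\,[Q_i]_i\bigr).\tag{6}$$

*Lemma 2:* There is a model with cost 1, slope at most 2, $P_2=P_3=0$, and $\Lambda_1=\Lambda_2=\Lambda_3=0$.

*Proof:* Rescaling $\rho$ does not change $\mathcal F(Y)$ up to isometry. So let $Y=\{1,\dots,N\}$ have diameter at most 1.

Assign to $a$ the line $\{(t,a,a):t\in\mathbb R\}$. For the pairs $a<b$ choose distinct numbers $\xi=\xi_{ab}\in3\mathbb Z$. Assign the line $\{(\xi,t,a)\}$ to $a$, and the line $\{(\xi+\rho(a,b),b,t)\}$ to $b$. These two lines are at distance $\rho(a,b)$. Any other two lines assigned to different points are at distance at least 1. The same is true on the torus $(\mathbb R/H\mathbb Z)^3$ for large $H$. We identify this torus with $\mathbb T^3$ and take $A_1$ to be the identity.

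Let $\tau=\frac14\min_{a\ne b}\rho(a,b)$. On the $\tau$-neighborhoods of the lines of $a$, define $U=\iota(\delta_a-\delta_1)$. Each coordinate $U_\phi$ is 2-Lipschitz, and so has a 2-Lipschitz extension to the torus. Put $Q^\phi=\nabla U_\phi$.

We convert an oriented path to a field by convolving its tangent vector measure with the uniform probability on a ball of radius $\tau$, periodizing, and multiplying by $H^3$. A closed polygon in $\mathbb R^3$ gives a circulation. Let $F_a$ be the field of the segment from the origin to $(0,a,a)$, and put $G(v)=\sum_av(a)F_a$. Since $\sum_av(a)=0$, integration along the segments gives the second identity in (5).

For $v=(\delta_b-\delta_a)/\rho$, where $a<b$ and $\rho=\rho(a,b)$, consider the path through

$$(0,a,a),\ (\xi,a,a),\ (\xi,b,a),\ (\xi+\rho,b,a),\ (\xi+\rho,b,b),\ (0,b,b).$$

Let $P^v$ be the field of its middle segment, and $Z^v$ the field of the other four, both divided by $\rho$. For $-v$ change the signs. Then (5) holds, $P^v$ is parallel to $e_1$, and $E|P^v|=1$. Finally, $U$ is constant on every line in direction $e_i$ that meets the support of $Z_i$. Hence $\Lambda_i=0$. ∎

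*Lemma 3:* Let $j\in\{1,2,3\}$. Suppose that a model has cost at most $p$ and slope at most $K$, where $K\ge1$, and that

$$P_i=0\ \ (i>j),\qquad Z_i=0\ \ (i<j),\qquad\Lambda_j\le1/3.$$

Then there is a number $B\ge1$, determined by the functions $Z_j$ and $Q_j$ alone, with the following property. Given numbers $\eta_i>0$ for $i>j$, there is a model with cost at most $p+1$, slope at most $4K$, and

$$P_i'=0\ \ (i>j),\qquad Z_i'=0\ \ (i\le j),\qquad\Lambda_i'\le B\Lambda_i+\eta_i\ \ (i>j).\tag{7}$$

Moreover, the functions $Z_i',Q_i'$ do not depend on $\eta_l$ for $l\ne i$.

*Proof:* Put a new factor $\mathbb T^3$ in front of the frame, and multiply all the fields by its sign $r^j$. By (a) we still have a model, with the same cost, slope and functions (6). Call its frame $\Omega$.

*The weight.* Let $\alpha=[Z_j]_j+\tau$ and $\alpha'=[Q_j]_j+\tau$, with $\tau>0$ so small that $E\alpha\alpha'\le1/2$. Define

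$$\kappa=\frac{\alpha/\alpha'}{E(\alpha/\alpha')},\qquad D=E\frac{|Z_j|^2}{\kappa},\qquad\delta=E\,\kappa|Q_j|^2.$$

The weight $\kappa$ has mean one and is bounded above and away from zero. It does not depend on the $j$-coordinates, so $D\delta\le(E\alpha\alpha')^2\le1/4$. It does not depend on the new factor either. Because of the new sign,

$$EG(v)=0,\qquad EZ_j=0,\qquad E\,\kappa Q_j=0.\tag{8}$$

If $D\le1$, move $Z_j^ve_j$ from $Z^v$ to $P^v$. This raises the cost by at most 1, and proves the lemma with $B=1$. Otherwise let $T=\lceil D\rceil$, so that

$$D\le T,\qquad T\delta\le1/2.\tag{9}$$

*The frame.* Take $\Omega'=(\Omega\times\mathbb T^3)^T$. Write $\omega_t$ for the variable in the $t$th copy of $\Omega$, and $r_t^1,r_t^2,r_t^3$ for the signs of the factor that follows it. Multiply the matrices of the $t$th copy by $S_t=\operatorname{diag}(s_{t,i})$, where

$$s_{t,i}=1\ \ (i\le j),\qquad s_{t,i}=\gamma_i^{\,T-t}\ \ (i>j).$$

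The numbers $\gamma_i\in(0,1]$ will be chosen last. The additional factors $\mathbb T^3$ carry identity matrices.

Let $a_t$ be the indicator that $r_t^i=1$ for both indices $i\ne j$. Put

$$w_0=1,\qquad w_t=\prod_{l\le t}4a_l\,\kappa(\omega_l).$$

Each factor of $w_t$ has mean one and does not depend on the $j$-coordinates. Let $\mathbb P_w$ be the probability with density $w_T$. Under $\mathbb P_w$ all the $a_t$ equal 1, and the $\omega_t$ are independent with density $\kappa$.

*The currents.* For $i\ne j$, let $i'$ be the index different from both $i$ and $j$. Define

$$G'(v)=\frac1T\sum_{t=1}^Tw_{t-1}S_t^{-1}G(v)(\omega_t),\tag{10}$$

$$P'^v=\frac1T\sum_tw_{t-1}P^v(\omega_t)+\frac{w_T}{T}\sum_t\frac{Z_j^v(\omega_t)}{\kappa(\omega_t)}\,e_j,\tag{11}$$

$$Z_i'=\frac1T\sum_tw_{t-1}s_{t,i}^{-1}Z_i(\omega_t)\,(1-r_t^{i'})\qquad(i>j),\tag{12}$$

and $Z_i'=0$ for $i\le j$.

We check that $G'(v)\equiv P'^v+Z'^v$. By (a) and (d), we may replace $G(v)$ by $P^v+Z^v$ in (10). The matrix $S_t$ fixes $P^v$ and $e_j$. By (b), the term $w_{t-1}Z_j^v(\omega_t)e_j$ may be multiplied by $4a_t\prod_{l>t}4a_l\kappa(\omega_l)$, which gives the second sum in (11). Also by (b), the term in a direction $i>j$ may be multiplied by $1-r_t^{i'}$, which gives (12).

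The first term of (11) has mean length at most $p$. Under $\mathbb P_w$, the summands $Z_j^v(\omega_t)/\kappa(\omega_t)$ are independent and centered, by (8), and have variance at most $D$. So the second term has mean length at most $\sqrt{D/T}\le1$. The cost is at most $p+1$.

*The gradients.* Put $X_t=\sum_{l\le t}Q_j(\omega_l)$. Let $b_0=1$, and let $b_t$ be the indicator that $a_l=1$ and $|X_l|\le1$ for all $l\le t$. Under $\mathbb P_w$, the sequence $X_t$ is a martingale with $E|X_T|^2=T\delta\le1/2$. Kolmogorov's inequality gives

$$c:=\frac1T\sum_tE[w_{t-1}b_{t-1}]\ge\frac12.$$

Define

$$Q_j'=\frac1c\sum_tb_{t-1}Q_j(\omega_t),\qquad Q_i'=\frac1c\sum_tb_{t-1}s_{t,i}Q_i(\omega_t)(1-r_t^i)\quad(i\ne j).\tag{13}$$

Thus $cQ'^\phi$ is the sum of the fields $b_{t-1}S_tQ^\phi(\omega_t)$ and $-b_{t-1}s_{t,i}Q_i^\phi(\omega_t)r_t^ie_i$, $i\ne j$. These are gradients by (a), (c) and (d).

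Each of these fields, and each summand of (10), has conditional mean zero given the blocks of variables that precede its last block. Terms with different last blocks are therefore orthogonal. It follows that

$$E[Q'^\phi\cdot G'(v)]=\frac1{cT}\sum_tE[w_{t-1}b_{t-1}]\;E[Q^\phi\cdot G(v)]=\iota(v)_\phi.$$

The first sum in (13) is the walk $X_t$, stopped no later than its first exit from the unit ball. Its coordinates are at most $1+K$ in absolute value. The second sum has at most one nonzero term, because $r_t^i=-1$ forces $b_t=0$. Its coordinates are at most $2K$. Hence the slope is at most $4K$.

*The remaining directions.* Fix $i>j$, and fix all coordinates except the $i$-coordinates. In particular the signs $r_t^{i'}$ are fixed. If they all equal 1, then $Z_i'=0$. Otherwise let $t$ be the first index with $r_t^{i'}=-1$. Then $a_t=0$ for all values of the $i$-coordinates. Only the $t$th term of (12) survives, so

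$$[Z_i']_i\le\frac2T(4\|\kappa\|_\infty)^T\,s_{t,i}^{-1}\,[Z_i]_i(\omega_t).$$

In (13) the terms after the $t$th vanish, and at each point at most one earlier term is nonzero. Hence

$$[Q_i']_i\le4s_{t,i}\bigl([Q_i]_i(\omega_t)+\gamma_i\|Q_i\|_\infty\bigr).$$

Multiply these bounds, sum over the $T$ possible values of $t$, and integrate. With $B=8(4\|\kappa\|_\infty)^T$ we obtain

$$\Lambda_i'\le B\bigl(\Lambda_i+\gamma_i\|Z_i\|_\infty\|Q_i\|_\infty\bigr).$$

A small $\gamma_i$ gives (7). The quantities $\kappa,T,c,B$ are determined by $Z_j$ and $Q_j$. The only stretching parameter in the formulas for $Z_i'$ and $Q_i'$ is $\gamma_i$. This proves the remaining assertions. ∎

*Proof of Theorem 2:* Apply Lemma 3 with $j=1$ to the model of Lemma 2. Take $\eta_2=1/3$ and leave $\eta_3$ undecided. The new model has $\Lambda_2\le1/3$ and $\Lambda_3\le\eta_3$.

Its functions $Z_2,Q_2$ do not depend on $\eta_3$. Neither, therefore, does the constant $B$ of Lemma 3 for this model and $j=2$. Now choose $\eta_3=1/(6B)$. Apply Lemma 3 with $j=2$ and tolerance $1/6$, which gives $\Lambda_3\le1/3$, and then with $j=3$. The final model has $Z=0$, cost at most 4, and slope at most 128. In particular $|Q^\phi|\le128\sqrt3<222$.

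Convolve all its fields with a Fejér kernel on the frame. They become trigonometric polynomials. Gradients, circulations and the two bounds are preserved. For a kernel of high enough order,

$$\max_\phi\bigl|E[Q^\phi\cdot G(v)]\bigr|\ge0.99\,\|v\|,\qquad v\in\mathcal F(Y).\tag{14}$$

For $y\in\mathbb R^3$ and large $\lambda$, write $F_\lambda(y)=F(\lambda A_1y,\lambda^2A_2y,\dots,\lambda^mA_my)$. A frequency $\nu\ne0$ becomes $\xi=\sum_l\lambda^lA_l\nu_l$. As $\lambda\to\infty$,

$$|\xi|\to\infty,\qquad\xi/|\xi|\to a(\nu)/|a(\nu)|.\tag{15}$$

Fix a smooth probability density $\psi$ with compact support in $(0,1)^3$. By (15) and the Riemann–Lebesgue lemma, $\int\psi F_\lambda\to EF$ for every continuous $F$. Define

$$\sigma(v)=-\operatorname{div}\bigl(\psi\,G(v)_\lambda\bigr)\in\mathcal D.$$

Let $v$ be a molecule. Since $G(v)-P^v$ is a circulation, (15) shows that $(G(v)-P^v)_\lambda$ is uniformly within $o(1)$ of a sum of boundedly many terms $u\,e^{2\pi i\xi\cdot y}$, with $u$ bounded and $u\cdot\xi=0$. If $f$ is 1-Lipschitz and $f(0)=0$, then

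$$\int\psi\,(\nabla f\cdot u)\,e^{2\pi i\xi\cdot y}dy=-\int f\,(\nabla\psi\cdot u)\,e^{2\pi i\xi\cdot y}dy=O(1/|\xi|).$$

The bound is uniform in $f$, because the functions $f\nabla\psi$ are uniformly Lipschitz with a common compact support. Hence

$$\|\sigma(v)\|\le\int\psi|P_\lambda^v|+o(1)\le4+o(1).$$

By convexity, $\|\sigma(v)\|\le(4+o(1))\|v\|$ for all $v\in\mathcal F(Y)$.

By (15) again, $Q_\lambda^\phi$ is uniformly within $o(1)$ of the gradient of a smooth real function on $\mathbb R^3$. Testing $\sigma(v)$ with these functions and using (14) gives $\|\sigma(v)\|\ge(0.99/222-o(1))\|v\|$. Since $4\cdot222/0.99<1000$, a large $\lambda$ and a change of scale complete the proof. ∎

*Remarks:* The third dimension is used twice. Lemma 2 needs skew lines, and (12) needs the spare direction $i'$.

## V. The Case of Finite Resolution

Let $\Theta_\Delta$ be the set of signed measures of total mass one on the grid $\{1,\dots,\Delta\}^d$, where $\Delta\ge3$. In this section the parameter is a probability measure on the grid, and the estimate may be any member of $\Theta_\Delta$. The Bayes risk is also taken over $\Theta_\Delta$, which can only make it smaller. The letter $C$ denotes constants that depend only on $d$.

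*Theorem 3:* For every $d$, $\Delta$ and $k$ there is a $k$-neighbor rule, with values in $\Theta_\Delta$, such that every law $\pi$ on the probability measures of the grid satisfies

$$r(\pi)\le\left(1+C\sqrt{\frac{\log(k\log\Delta)}{k}}\right)r^*(\pi).\tag{16}$$

Under the continuity assumption of Lemma 1, the same inequality holds between $R$ and $R^*$.

We use the standard guarantee for stochastic mirror descent [13]. Let $\mathcal C$ be a compact convex subset of the ball of radius $b$ in a finite-dimensional weighted $\ell_p$ space, $1<p\le2$. From $m$ independent copies of a random convex $A$-Lipschitz loss, one can compute a point of $\mathcal C$ whose expected loss exceeds the minimum over $\mathcal C$ by $O\bigl(Ab/\sqrt{(p-1)m}\bigr)$. The proof also uses randomly shifted dyadic partitions, as in [7], [14].

*Proof of Theorem 3:* For $k\le2$ use the nearest neighbor. Otherwise let $m=\lfloor(k-1)/2\rfloor$, and call the inputs that we use $\theta_0,\dots,\theta_{2m}$.

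A *flow* is a finitely supported map $g:\mathbb Z^d\to\mathbb R^d$. Put

$$\partial g=\sum_{y,i}g_i(y)(\delta_{y+e_i}-\delta_y),\qquad|g|(y)=\sum_i|g_i(y)|.$$

We regard $|g|$ as a measure, with total mass $\|g\|_1$. Always $\|\partial g\|\le\|g\|_1$. Conversely, by routing along monotone lattice paths, every measure $\sigma$ of mass zero on the grid is $\partial g$ for a flow in the grid with $\|g\|_1\le\sqrt d\,\|\sigma\|$. Fix a measurable choice of this flow.

*The rule.* Let $\beta$ be the largest power of two not exceeding $1/(4k\log\Delta)$. Let $\ell$ range over the powers of two from $\beta^{-2}$ to the first one that is at least $\max(\beta^{-2},4d\Delta)$. The number $J$ of these scales is at most $C\log\Delta$, so $\beta J\le C/k$.

Let $g_i$ be the flow of $\theta_i-\theta_0$, for $1\le i\le m$. With $C_0=24\sqrt d$, define

$$w=\sum_{i=1}^m|g_i|,\qquad b=\frac{C_0}m\|w\|_1,\qquad W(y)=C_0k\sum_\ell\frac{w\{y':|y'-y|_\infty\le2\ell\}}{(\beta^2\ell)^d},$$

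$$\mathcal C=\{f:\ \|f\|_1\le b,\ |f|\le W\}.$$

If $b=0$, return $\theta_0$. Otherwise $d\|W\|_1\le\Gamma b$, with $\Gamma=(Ck\log\Delta)^C\ge3$. Put $p=1+1/\log\Gamma$, and give flows on the support of $W$ the norm

$$N(f)=b^{1-1/p}\Bigl(\sum_{y,i}|f_i(y)|^p\,W(y)^{1-p}\Bigr)^{1/p}.$$

Then $N(f)\le b$ on $\mathcal C$, and Hölder's inequality gives $\|f\|_1\le3N(f)$. Apply mirror descent to the losses $f\mapsto\|\theta_0+\partial f-\theta_i\|$, $m<i\le2m$. Return the image of $\theta_0+\partial f$ under the nearest point map from $\mathbb Z^d$ to the grid. This map is 1-Lipschitz, so it does not increase the loss.

Write $\mathcal R(z)=E\|z-\theta\|$ and $r^*=r^*(\pi)$. Since $E\mathcal R(\theta_0)\le2r^*$, we have $Eb\le Cr^*$. Thus (16) will follow from

$$E\min_{f\in\mathcal C}\mathcal R(\theta_0+\partial f)\le(1+C/k)\,r^*.\tag{17}$$

*Smoothing.* Let $z$ minimize $\mathcal R$ on $\Theta_\Delta$, and let $h$ be the flow of $z-\theta_0$. Then $E\|h\|_1\le\sqrt d\,r^*$. Condition on $\theta_0$.

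Consider nested partitions of $\mathbb Z^d$ into cubical cells with the sides $\ell$ above. For a cell $I$ of side $\ell$, put

$$\chi_I(y)=\min\Bigl\{1,\Bigl(\frac{\operatorname{dist}_\infty(y,I^c)}{\beta\ell}-1\Bigr)_+\Bigr\},$$

and let $A_I$ average over the lattice translations of maximum norm at most $\beta^2\ell$.

Shift the partitions uniformly at random. With probability at least $3/4$ the grid lies in a single largest cell, which we call the root. At each scale, a given point has $\chi_I<1$ in its own cell with probability at most $4d\beta$. By Markov's inequality we can fix a shift, depending only on $h$, for which there is a root and

$$\sum_I\sum_{y\in I}(1-\chi_I(y))\,|h|(y)\le8d\beta J\|h\|_1.\tag{18}$$

For a family $\mathcal I$ of disjoint cells, let

$$U_{\mathcal I}u=u+\sum_{I\in\mathcal I}\chi_I(A_Iu-u).$$

Suppose that $u$ is 1-Lipschitz. Then so is $A_Iu$, and $|A_Iu-u|\le C\beta^2\ell$, while $\chi_I$ is $1/(\beta\ell)$-Lipschitz. Hence the increment of $U_{\mathcal I}u$ between $y$ and $y'$ is within $C\beta|y-y'|$ of a convex combination of increments of $u$ and its averages. So the adjoint $U_{\mathcal I}^*$ has norm at most $1+C\beta$ for (1).

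The same computation on lattice edges gives, for every flow $g$,

$$U_{\mathcal I}^*\partial g=\partial g+\sum_{I\in\mathcal I}D_Ig,\qquad\bigl\|D_Ig-\partial\bigl(A_I(\chi_Ig)-\chi_Ig\bigr)\bigr\|\le C\beta|g|(I).\tag{19}$$

Here $D_I$ depends only on $I$. In particular $\|D_Ig\|\le C|g|(I)$.

*Choice of cells.* Every flow $g$ is said to *see* the root. It sees a child $I$ of a cell that it sees if $|g|(I)\ge|h|(I)/k$. Let $\mathcal I$ be the family of maximal subcells of the root seen by none of $g_1,\dots,g_m$. Let $g$ be the flow of $\theta-\theta_0$ for an independent parameter $\theta$, and define $\mathcal I^+$ in the same way from $g_1,\dots,g_m,g$.

Every cell of $\mathcal I^+$ lies in a maximal cell not seen by $g$. These maximal cells have total $|g|$-mass at most $\|h\|_1/k$. By (19),

$$\|U_{\mathcal I^+}^*\partial g-\partial g\|\le C\|h\|_1/k.\tag{20}$$

The families $\mathcal I$ and $\mathcal I^+$ differ only inside the cells of $\mathcal I$ that $g$ sees. A point lies in such a cell only if $g$ sees strictly more of the cells containing it than each $g_i$ does. By exchangeability, this has probability at most $1/(m+1)$. Hence

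$$E\bigl[\|U_{\mathcal I}^*\partial h-U_{\mathcal I^+}^*\partial h\|\bigm|\theta_0\bigr]\le C\|h\|_1/k.\tag{21}$$

Let $h'$ equal $h$ outside the cells of $\mathcal I$, and $A_I(\chi_Ih)$ on each $I\in\mathcal I$. The latter flow is supported in $I$. By (18) and (19), $\|\partial h'-U_{\mathcal I}^*\partial h\|\le C\|h\|_1/k$. Also $\|U_{\mathcal I^+}^*(\partial h-\partial g)\|\le(1+C\beta)\|z-\theta\|$. Combining these two bounds with (20) and (21), and integrating over $\theta_0$, gives

$$E\,\mathcal R(\theta_0+\partial h')\le(1+C/k)\,r^*.\tag{22}$$

*Feasibility.* Suppose that $\|h\|_1\le b$. Then $\|h'\|_1\le b$. Every cell $I$ seen by some $g_i$, including the root, has $|h|(I)\le C_0k\,w(I)$. On a cell $I\in\mathcal I$ of side $\ell$ we have $|h'|\le|h|(I)/(\beta^2\ell)^d$, and the parent of $I$ is seen. Every other point of the root lies in a seen cell of side $\beta^{-2}$. In both cases $|h'|\le W$, so $h'\in\mathcal C$.

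It remains to bound the probability that $\|h\|_1>b$. Given $\theta_0$, let $t$ be a $3/4$-quantile of $\|\theta-\theta_0\|$, and let $s=\|z-\theta_0\|$. If $s>2t$, the triangle inequality gives

$$0\ge\mathcal R(z)-\mathcal R(\theta_0)\ge\tfrac34(s-2t)-\tfrac14s.$$

Thus $s\le3t$ in every case. By Hoeffding's inequality, at least $m/8$ of the numbers $\|g_i\|_1$ are at least $t$, except with conditional probability $e^{-m/32}$. Outside this exceptional event, $b\ge3\sqrt d\,t\ge\|h\|_1$.

On the exceptional event use $f=0$, which contributes at most $2e^{-m/32}r^*$. With (22), this proves (17) and hence (16). The loss of the rule is bounded for fixed $d$ and $\Delta$, so Lemma 1 gives the last assertion. ∎

*Remarks:* For $d\ge3$ the dependence on $\Delta$ in (16) cannot be removed. The proof of Corollary 2 involves only finitely many densities, and it remains valid after they are rounded to a sufficiently fine grid. We do not claim that $\log\log\Delta$ is the exact order.

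Conversely, Theorem 3 forces the examples of Theorem 1 to have very high resolution.

*Corollary 1 of Theorem 3:* Suppose that $\ell_\infty^N$ embeds linearly in $\mathcal F(\{1,\dots,\Delta\}^d)$ with distortion at most $5/4$. Then $\log\log\Delta\ge N/C$ whenever $N\ge C$.

*Proof:* Repeat the proof of Corollary 2 of Theorem 1, perturbing the uniform measure on the grid, with $k=\lfloor N/8\rfloor$. Every rule then has a worst-case factor of at least $7/5$. Comparison with (16) gives $\log(k\log\Delta)\ge k/C$, and the assertion follows. ∎

## VI. Conclusions

Under earth mover's loss, the value of additional neighbors depends on the dimension. On the line, $k$ neighbors reduce the worst-case factor to $1+O(k^{-1/2})$. In three or more dimensions the factor stays at 2 for every fixed $k$, because the loss contains almost isometric copies of all finite metric losses. On a grid of side $\Delta$ in fixed dimension, with signed estimates, the factor tends to 1 once $k/\log\log\Delta\to\infty$.

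We leave three questions: the limiting factor in the plane, the exact dependence on $\Delta$, and whether (16) can be attained by estimates that are always probability measures.
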